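\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\hm}{\hat\mu}
\newcommand{\hs}{\hat\sigma}

\title{Learning sums of Bernoullis in relative entropy,\\
properly and at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis, Diakonikolas and Servedio proved that a sum of $n$ independent
Bernoulli variables can be properly learned in total variation distance from a
number of samples that does not depend on $n$. We prove the same for
Kullback--Leibler divergence, and we determine the sample complexity:
$\Theta(\eps^{-1}\log(1/\eps))$ samples are necessary and sufficient for
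divergence $\eps$. Our algorithm is proper and runs in time linear in the number
of samples. The lower bound holds even for improper learners and squared
Hellinger distance.

The algorithm also adapts to the unknown variance $v$ of the target. From $N$
samples it achieves divergence $O(\kappa/N)$ and total variation distance
$O(\kappa^{1/4}/\sqrt N)$, where $\kappa=1+\ln N/\ln(2+v/\ln N)$. For every $v$,
the first bound is optimal over the targets of variance at least $v$.
\end{abstract}

\section{Introduction}

We study the problem of learning the law $P$ of $X_1+\dots+X_n$, where the $X_i$
are independent Bernoulli variables with unknown means $p_1,\dots,p_n$. We call
such a law a \emph{Bernoulli sum}; it is also known as a Poisson binomial
distribution. The learner knows $n$ and receives independent draws of the sum. It
is \emph{proper} if its hypothesis $Q$ is again a Bernoulli sum, specified by a
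vector in $[0,1]^n$. We measure the error by the relative entropy, or
Kullback--Leibler divergence, $\KL(P\|Q)=\sum_x P(x)\ln(P(x)/Q(x))$.

\subsection{Motivation, an example, and relation to earlier work}

Relative entropy is the loss in the distribution learning model of Kearns et
al.~\cite{KMR}. It is the excess cost of coding or predicting with $Q$ in place
of $P$. It controls total variation distance, and it also penalizes a hypothesis
for underestimating events too rare to appear in the sample.

\medskip\noindent{\bf Example.}
The law $\Bin(n,1/n)$ is within total variation distance $\eps$ of a Bernoulli
sum with $O(1/\eps)$ nonzero parameters. For large $n$ that hypothesis has
infinite divergence. The usual repair is to mix in the uniform distribution on
$\{0,\dots,n\}$. This is improper, and it brings back a dependence on $n$, since
an overlooked point of mass $\gamma$ then costs about $\gamma\ln n$. A proper
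learner must instead cover both unseen tails by its choice of parameters.

\medskip\noindent{\bf Relation to earlier work.}
The main theorem of Daskalakis, Diakonikolas and Servedio~\cite{DDS11} gives a
proper learner with total variation error $\eps$. It uses $\poly(1/\eps)$ samples
and time $n^3\poly(1/\eps)+n(1/\eps)^{O(\log^2(1/\eps))}$. The same authors later
reduced the sample size to $\tilde O(1/\eps^2)$~\cite{DDS15}. The closest results
to ours are two by Diakonikolas, Kane and Stewart. They showed that the optimal
sample size is $\Theta(\eps^{-2}\sqrt{\log(1/\eps)})$ and attained it improperly
in linear time~\cite{DKSa}. They also gave a proper learner with
$\tilde O(1/\eps^2)$ samples and time
$(1/\eps)^{O(\log\log(1/\eps))}$~\cite{DKSb}.

All of these results concern total variation distance. Standard selection from
the cover of \cite{DKSa} gives squared Hellinger error $\eps$ from
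$O((\log n+\log^2(1/\eps))/\eps)$ samples, in time superpolynomial in $1/\eps$.
We know of no published determination of the rate in Hellinger distance or in
relative entropy.

\subsection{Our results and techniques}

Throughout, $N$ exceeds a suitable absolute constant, and
\[
 \kappa(v,N)=1+\frac{\ln N}{\ln(2+v/\ln N)} .
\]

\begin{theorem}[Proper learning in relative entropy]\label{main}
There is an algorithm that, given $n$ and $N$ samples from a Bernoulli sum $P$ of
unknown variance $v$, runs in time $O(N)$ and outputs a vector in $[0,1]^n$,
written as $O(\log N)$ values with multiplicities. With probability at least
$9/10$, the corresponding Bernoulli sum $Q$ satisfies
\[
 \KL(P\|Q)=O\!\left(\frac{\kappa(v,N)}{N}\right)
 \qquad\text{and}\qquad
 \dtv(P,Q)=O\!\left(\frac{\kappa(v,N)^{1/4}}{\sqrt N}\right).
\]
\end{theorem}

In Appendix~\ref{ap:lower} we prove a matching bound.

\begin{theorem}[Sample complexity lower bound]\label{lower}
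Let $v\ge0$ and $n\ge 8v+\ln N$. For every estimator $Q$ based on $N$ samples,
proper or not, there is a sum $P$ of $n$ Bernoullis with variance at least $v$
such that, with probability at least $1/3$,
\[
 \KL(P\|Q)\ \ge\ \sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2
 \ =\ \Omega\big(\kappa(v,N)/N\big).
\]
\end{theorem}

Thus the sample complexity of reaching divergence $\eps$ is
$\Theta(\eps^{-1}\log(1/\eps))$ once $n$ is a large multiple of $\log(1/\eps)$.
It falls to $\Theta(1/\eps)$ on targets whose variance is at least a fixed
positive power of $1/\eps$. The total variation bound matches the worst-case
optimum of \cite{DKSa}, and is asymptotically smaller when $v/\log N\to\infty$.

\medskip\noindent{\bf Reducing relative entropy to a few cells.}
We show that it is enough to fit the masses of $O(\kappa)$ intervals, which we
call cells. When $v$ is much larger than $\log N$, the logarithm of a Bernoulli
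sum is essentially a polynomial of degree $O(\kappa)$, and a sampling inequality
transfers accuracy from cells to points. For smaller $v$ the difficulty is at the
edge of the sample. A weighted test forces the hypothesis to be accurate within a
constant factor down to probabilities of order $1/N$. A small change of the
parameters then covers everything beyond.

\medskip\noindent{\bf Fitting the cells by pivoting.}
Finding a Bernoulli sum with prescribed tail probabilities is a nonconvex
problem. Using total positivity, we show that it nevertheless has vertices and
edges like a linear program, and that every local optimum is global. A
subexponential simplex method then handles $O(\log N)$ constraints in time
$N^{o(1)}$.

\section{Preliminaries}

We write $\dtv(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ and
$H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that
$\dtv^2\le H^2\le\KL\le\sum_x(P(x)-Q(x))^2/Q(x)$. Let
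$G_p(y)=\prod_i(1-p_i+p_iy)$. We use four standard facts about a Bernoulli sum
$X$ with mean $\mu$ and variance $\sigma^2$.

\begin{itemize}
\item[(F1)] Its probabilities form a log-concave, hence unimodal, sequence. So do
the masses of consecutive intervals of equal length.
\item[(F2)] $\Pr[|X-\mu|\ge t]\le2\exp(-t^2/(2\sigma^2+t))$ for $t>0$, and
$\E e^{s(X-\mu)}\le e^{\sigma^2s^2}$ for $-1\le s\le1$.
\item[(F3)] $|G_p(e^{it})|\le e^{-\sigma^2t^2/5}$ for $|t|\le\pi$.
\item[(F4)] $X$ is within total variation distance $O(1/\sigma)$ of a normal
variable with the same mean and variance, rounded to the nearest integer
\cite[Theorem~7.1]{CGS}.
\end{itemize}

Fact (F4) and Chebyshev's inequality have two consequences, which we also cite as
(F4). First, if $\Pr[|X-a|\le w]\ge0.9$, then $\sigma+|\mu-a|=O(w+1)$. Second, if
$\sigma$ is large and another Bernoulli sum has a distribution function uniformly
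within a small enough constant of that of $X$, then their means and standard
deviations differ by at most $\sigma/200$.

As in \cite{DKSa,DKSb}, time is measured on a word RAM; our words have
$O(\log(nN))$ bits. Parameter vectors are stored as distinct values with
multiplicities.

\section{A generic algorithm for totally positive constraints}

Fix $0<\alpha<1/4$ and let
$\Omega=\{p:\alpha\le p_1\le\dots\le p_n\le1-\alpha\}$. Let $\Phi_1,\dots,\Phi_K$
be smooth symmetric functions on $(0,1)^n$ with $|\partial_i\Phi_\lambda|\le1$.
They form a \emph{positive system} if, for all
$\Lambda=\{\lambda_1<\dots<\lambda_j\}$ and $I=\{i_1<\dots<i_j\}$,
\begin{equation}\label{minor}
 \det\big(\partial_{i_b}\Phi_{\lambda_a}(p)\big)_{a,b}
 =S_{\Lambda,I}(p)\prod_{b<c}(p_{i_c}-p_{i_b}),
\end{equation}
where $S_{\Lambda,I}$ is a rational function that is positive on $(0,1)^n$. (It
equals $1$ if $j=0$.)

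Put $\bar p_i=\min(p_i,1-p_i)$. The system is \emph{$\Gamma$-tame at $p$} if the
following hold for every $S=S_{\Lambda,I}$ and every complex vector $z$ with
$|z_i-p_i|\le\bar p_i/\Gamma$ for all $i$.
\begin{itemize}
\item $|S(z)/S(p)-1|\le1/4$.
\item If $z$ has $O(K)$ distinct coordinates, then in time $\poly(\Gamma,b)$ one
can compute $S(z)$ to relative error $2^{-b}$ and, for real $z$, each
$\Phi_\lambda(z)$ to additive error $2^{-b}$.
\end{itemize}

\begin{theorem}[Solving positive systems]\label{solver}
Suppose we are given a positive system, $2K$ inequalities
$l_\lambda\le\Phi_\lambda(p)\le u_\lambda$, a tolerance $0<\xi<1/4$, and a point
$p^0\in\Omega\cap\{\alpha,1-\alpha\}^n$. Some of the inequalities that $p^0$
satisfies are designated as \emph{guards}. Let $\Gamma\ge K+\ln(n/(\alpha\xi))$.
Assume that the input has $\poly(\Gamma)$ bits, and that the system is
$\Gamma$-tame at each point of $\Omega$ that violates no guard by more than
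$3\xi$.

There is a randomized algorithm with running time
$e^{O(\sqrt K\log K)}\poly(\Gamma)$ and the following guarantee. If the
inequalities have a solution in $\Omega$, then with probability at least $0.99$
it finds a point of $\Omega$, with at most $K+2$ distinct coordinates, that
violates none of them by more than $3\xi$.
\end{theorem}

The proof is in Appendix~\ref{ap:solver}. The geometry behind it goes back to the
work of Arnold and Kostov on prescribed power sums~\cite{Arn,Kos}. In that
setting Lien and Schabert~\cite{LS} proved a local-to-global property for the
strata defined by multiplicities. Our pivoting strategy combines the rule of
Kalai and of Matou\v sek, Sharir and Welzl~\cite{Kal,MSW} with Clarkson's
reweighting~\cite{Cla}, as is done in linear programming. We apply the theorem to
two systems.

\begin{lemma}\label{systems}
(i) For integers $n>t_1>\dots>t_K\ge0$, the functions
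$\Phi_\lambda(p)=\Pr_p[X>t_\lambda]$ form a positive system. It is
$\poly(K,U,\ln(n/\alpha))$-tame at each $p\in\Omega$ for which $\sigma$ and all
$|t_\lambda-\mu|$ are at most $U$.

(ii) For $b_0$-bit rationals $1\ge w_1>\dots>w_K>0$, the functions
$\Phi_\lambda(p)=\ln G_p(1+w_\lambda)$ form a positive system. It is
$\poly(K,b_0,\ln(n/\alpha))$-tame throughout $\Omega$.
\end{lemma}

\begin{proof}
(ii) Here $\partial_i\Phi_\lambda=1/(w_\lambda^{-1}+p_i)$. By Cauchy's
determinant formula, $S_{\Lambda,I}$ is an explicit positive constant divided by
$\prod_{a,b}(w_{\lambda_a}^{-1}+p_{i_b})$. Each of these at most $K^2$ factors
has relative change at most $1/\Gamma$ on the polydisc.

(i) The derivative $\partial_i\Phi_\lambda$ is the coefficient of $y^{t_\lambda}$
in $G_p(y)/(1-p_i+p_iy)$. Let $P^I$ be the law of the sum with the variables in
$I$ omitted. The matrix in \eqref{minor} is the product of
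$(P^I(t_{\lambda_a}-s))_{a,\,0\le s<j}$ and the coefficient matrix of the $j$
polynomials $\prod_{c\ne b}(1+p_{i_c}(y-1))$. Expanding in powers of $y-1$ shows
that the second factor has determinant $\prod_{b<c}(p_{i_b}-p_{i_c})$.

Reverse the rows of the first factor to correct the sign. The determinant formula
for nonintersecting paths~\cite{KM,Lin} then identifies $S(p)$ as the probability
of the following event $\mathcal E$. Start $j$ independent walks at
$0,\dots,j-1$. At each time $i\notin I$, each walk goes up by one with
probability $p_i$ and otherwise stays. The event is that the walks never meet and
end at the chosen thresholds, in increasing order.

Call a step \emph{rare} if it takes the less likely option, with ties broken
arbitrarily. Let $Y$ count the rare steps, and let
$V=\sum_i\bar p_i\le2\sigma^2$. The required numbers of up-steps lie in $[0,n-j]$
and are nondecreasing from the lowest walk to the highest. So $\mathcal E$ occurs
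if each walk goes up at the times with the largest $p_i$. That outcome has at
most $j(U+V+2j)$ rare steps. Hence $S(p)>0$ and
\[
 \ln(1/S(p))\le j(U+V+2j)\ln(1/\alpha)+2jV .
\]
Replacing $p$ by $z$ changes the weight of an outcome by a relative amount of at
most $e^{(Y+2jV)/\Gamma}-1$. Since $\E e^Y\le e^{2jV}$, Jensen's inequality
conditioned on $\mathcal E$ gives
\[
 |S(z)/S(p)-1|\le\exp\big((4jV+\ln(1/S(p)))/\Gamma\big)-1\le1/4
\]
for a suitable polynomial $\Gamma$.

Finally, for a single walk, the outcomes with more than $M$ rare steps have total
absolute weight at most $e^{O(V)-M}$. Expand the factors of the generating
function with $p_i\le1/2$ in powers of $y$. Divide each other factor by $y$ and
expand it in powers of $1/y$. Repeated squaring with truncation at degree
$M=\poly(\Gamma,b)$ gives the matrix entries and the tail probabilities to the
required precision.
\end{proof}

\section{Learning an unknown sum of Bernoullis in relative entropy}

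This section proves Theorem~\ref{main}. In outline, we choose $O(\kappa)$ cells
and use Theorem~\ref{solver} to list candidates, one of which matches every cell
at the level of the sampling noise. A weighted test selects a candidate that is
almost as good. We then show that its accuracy on the cells implies both error
bounds.

After rescaling $N$, we may use three independent samples of size $N$. Let
$L=\ln N$, and let $P$ have mean $\mu$ and variance $v=\sigma^2$. The absolute
constants $C_1,c_2,C_2,C_3,C_4,C_5$ are chosen in this order, with $c_2$ small
and the others large, and $N$ is large in terms of all of them. Outside the
solver of Theorem~\ref{solver}, real quantities are computed to $O(L)$
significant bits.

\subsection{The cells}

The empirical mean and variance of the first sample give integers $0\le\hm\le n$
and $\hs\ge1$ such that, with probability at least $0.99$,
\begin{equation}\label{rough}
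 |\hm-\mu|+|\hs-\sigma|=O(1+\sigma/\sqrt N).
\end{equation}
This follows from Chebyshev's inequality and $\E(X-\mu)^4\le3\sigma^4+\sigma^2$.
We condition on \eqref{rough}.

Let $W=\lceil C_1(\hs\sqrt L+L)\rceil$ and call $(\hm-W,\hm+W]$ the
\emph{window}. By (F2), $\Pr[|X-\hm|\ge W/2]\le N^{-10}$. The $k$ \emph{cells}
are the intervals $I_i=(\hm+i\ell,\hm+(i+1)\ell]$ for $-k/2\le i<k/2$, with
$\ell$ and $k$ chosen as follows.
\begin{itemize}
\item (Narrow case: $\hs^2\le C_3L$.) Take $\ell=1$ and $k=2W$.
\item (Wide case: $\hs^2>C_3L$.) Take
\[
 D=2+\Big\lceil\frac{12L}{\ln(\hs^2/L)}\Big\rceil,\qquad
 R=\lceil C_2\sqrt D\rceil,\qquad
 \ell=\lfloor c_2\hs/R\rfloor,\qquad k=2\lceil R\hs/\ell\rceil .
\]
For large $C_3$ we have $R^2\le L/4$ and $\ell\ge1$.
\end{itemize}
In both cases $k=\Theta(\kappa(v,N))$, $\sigma/\ell=O(\sqrt k)$ and
$|\hm-\mu|=O(\ell)$. The wide case rests on the next lemma, whose proof we defer
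to Section~\ref{deferred}.

\begin{lemma}[Analytic form of a wide sum]\label{local}
There is an absolute constant $c>0$ with the following property. In the wide
case, let $Q$ be a Bernoulli sum whose mean and standard deviation are within
$\hs/100$ of $\hm$ and $\hs$. Then there is a function $f_Q$, holomorphic for
$|z|\le c\hs$ and real on the real axis, such that
$|f_Q(z)+z^2/2|\le|z|^2/4+3$ and
\[
 \ln(\hs Q(x))=f_Q\big((x-\hm)/\hs\big)+O(N^{-3})
 \qquad\text{for integers $x$ with }|x-\hm|\le c\hs^2 .
\]
\end{lemma}

Applying this to $P$, we see that in the wide case every cell satisfies
\begin{equation}\label{mass}
 P(I)\ge\Omega(1/R)\,e^{-(R+1)^2}\ge\max\{N^{-1/2},e^{-O(k)}\}.
\end{equation}
In the narrow case we use the following \emph{decay property}. Suppose a
log-concave sequence is $\Omega(1/L)$ at one point of the window and at most
$N^{-1/2}$ at another. These points are $O(L)$ apart, so beyond the second one
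the sequence falls by a factor $e^{-\Omega(1)}$ at every step.

For an endpoint $t$ of a cell, let $\tau_t=\min\{\Pr[X\le t],\Pr[X>t]\}$, and let
$\nu_t$ be the smaller of the $P$-masses of $(t-\ell,t]$ and $(t,t+\ell]$. Write
$\lambda_I=NP(I)$.

\begin{lemma}\label{cells}
With sums taken over the cells or their endpoints,
\[
 \sum_I\min\{\lambda_I,\lambda_I^{-1/2}\}=O(1),\qquad
 \sum_i i^2P(I_i)=O(k),\qquad
 \sum_{t:\,\tau_t>0}\sqrt{\tau_t/\nu_t}=O(k).
\]
\end{lemma}

\begin{proof}
Cells with $\lambda_I\ge\sqrt N$ contribute $o(1)$ to the first sum. Other cells
exist only in the narrow case, where they form two geometrically decaying
sequences. This proves the first bound. The second follows from
$\sigma/\ell=O(\sqrt k)$.

For the third, define $I_i$ for all integers $i$. The largest $P(I_i)$ is
$\Omega(k^{-1/2})$, and (F2) gives $P(I_i)\le O(1)\exp(-\Omega(i^2/(k+|i|)))$.
Let $i_0$ be a large multiple of $\sqrt{k\ln k}$. By log-concavity, beyond any
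index with $|i|\ge i_0$ the masses fall by a factor $\exp(-\Omega(|i|/(k+|i|)))$
per step. So $\tau_t/\nu_t=O(k/|i|)$ at the endpoints of such cells. At each of
the $O(i_0)$ other endpoints, the tail that starts with the lighter interval is
nonincreasing and reaches this range within $O(i_0)$ steps. There
$\tau_t/\nu_t=O(i_0)$. The total is
$O(i_0^{3/2}+\sum_{i\le k}\sqrt{k/i})=O(k)$.
\end{proof}

\subsection{A short list of candidates}

Let $c_I$ be the number of points of the second sample in cell $I$, and put
$m_I=(c_I+1)/N$. The binomial identities for $\E[1/(c_I+1)]$ and
$\E[1/((c_I+1)(c_I+2))]$ give
\begin{equation}\label{inverse}
 \E(c_I+1)^{-1}\le\lambda_I^{-1},\qquad \E(c_I+1)^{-2}\le2\lambda_I^{-2}.
\end{equation}
Let $\hat P$ be the empirical distribution of the third sample.

\begin{lemma}\label{list}
In time $O(N)$ we can list Bernoulli sums, each with $n$ parameters of which
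$O(L)$ are distinct, such that with probability at least $0.97$ some member $Q$
satisfies
\begin{equation}\label{good}
 |Q(I)-P(I)|=O\big(\sqrt{m_I/N}\big)\qquad\text{for every cell }I.
\end{equation}
If the list has more than one member, we also obtain their cell masses to within
$N^{-3}$.
\end{lemma}

\begin{proof}
In the wide case, \eqref{mass} and Chebyshev's inequality give
$m_I\ge P(I)/2\ge e^{-O(k)}$ for all cells with probability $1-o(1)$. Assume
this.

\smallskip\noindent\emph{Case 1: $\hs\ge\sqrt N$.}
The only candidate is $\lfloor(n-r)q\rfloor+\Bin(r,q)$, where $q=\hm/n$ and
$r=\min\{n,\lceil\hs^2/(q(1-q))\rceil\}$. Since
$nq(1-q)\ge\sigma^2-|\hm-\mu|$, its mean and standard deviation are within
$O(\sigma/\sqrt N)$ of those of $P$. By (F4) its total variation distance from
$P$ is $O(N^{-1/2})$. This gives \eqref{good}, because here $k=O(1)$.

\smallskip
When $\hs<\sqrt N$ we first reduce $n$ by merging small parameters, as in
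\cite{DKSb}. Split the parameters in $(0,N^{-4})$ into groups with sums in
$[N^{-4},2N^{-4})$, and possibly one group with a smaller sum. Replacing a group
of sum $s$ by the single parameter $s$ and zeros costs at most $s^2$ in total
variation. Do the same near $1$. The total cost is $O(N^{-3})$, the mean is
unchanged, and $O(N^5)$ parameters remain in $(0,1)$.

We may therefore set aside $\max\{0,\hm-N^6\}$ ones and $\max\{0,n-\hm-N^6\}$
zeros. For the rest of this proof we shift the data accordingly, so that
$n\le2N^6$. With $\alpha=N^{-9}$, some $p^*\in\Omega$ then has a law $P^*$ with
$\dtv(P,P^*)\le N^{-2}$. We start the solver at the point $p^0$ that has $\hm$
coordinates equal to $1-\alpha$.

\smallskip\noindent\emph{Case 2: $\hs\le\exp(L^{2/3})$.}
For each endpoint $t$, let $m_t$ be the smallest $m_I$ over the cells adjacent to
$t$, and put $\delta_t=C_4\sqrt{m_t/N}$. Let $z_t$ be
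$(P(X>t)-\hat P(X>t))/\delta_t$ rounded toward zero. If $\tau_t=0$ then $z_t=0$.
Otherwise \eqref{inverse} gives $\E|z_t|\le\sqrt{2\tau_t/\nu_t}/C_4$. By
Lemma~\ref{cells}, $\sum_t|z_t|=O(k/C_4)$ with probability at least $0.99$. The
number of integer vectors obeying this bound is
$\exp(O(k\ln C_4/C_4))\le N^{1/4}$.

For each such vector, run Theorem~\ref{solver} with $\xi=1/N$ on the inequalities
\[
 \big|{\Pr}_p[X>t]-\hat P(X>t)-z_t\delta_t\big|\le2\delta_t
 \qquad\text{for all endpoints }t,
\]
together with the guards $\Pr_p[X>\hm-2W]\in[0.99,1]$ and
$\Pr_p[X>\hm+2W]\in[0,0.01]$. Omit thresholds outside $[0,n-1]$, where the tail
does not depend on $p$. By (F4) and Lemma~\ref{systems}(i) we can take
$\Gamma=\poly(W)$, so each run takes time $N^{o(1)}$. For the correct vector,
$p^*$ is feasible. With probability at least $0.99$ the output then matches each
tail of $P$ to within $6\delta_t$, which gives \eqref{good}.

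\smallskip\noindent\emph{Case 3: $\exp(L^{2/3})<\hs<\sqrt N$.}
Let $K=\lceil20L^{1/3}\rceil$, so that $k=O(K)$. Use Lemma~\ref{systems}(ii) with
nodes $w_\lambda=(K+1-\lambda)/(KW)$ and no guards. The function
$(1+w_\lambda)^{x-\hm}$ is $\Theta(1)$ on the window. By (F2) and
Cauchy--Schwarz, the points outside the window contribute $O(1/N)$ to its
$P^*$-expectation. So by Hoeffding's inequality, its $\hat P$-weighted sum over
the window determines each $\Phi_\lambda(p^*)$ to within $O(\sqrt{L/N})$, with
probability $1-o(1)$.

Put $\xi=N^{-1/2}L^{-3K}$. Cover the possible values of $\Phi(p^*)$ by
$L^{O(K^2)}=N^{o(1)}$ boxes of side $2\xi$, and run the solver on each. With
probability at least $0.99$, the correct box yields a point $q$ such that
\[
 f(w)=\ln G_q(1+w)-\ln G_{p^*}(1+w)
\]
is at most $5\xi$ in absolute value at every node.

Let $T=10\sqrt L/\hs$, so that $TW=O(L)$. On the disc $|w|\le T$, the Lagrange
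interpolant of $f$ at the nodes is at most $5K\xi(2TKW)^{K-1}\le\xi L^{2K}/2$ in
absolute value. Since $|f|\le2n$ on $|w|=1/2$, Hermite's remainder formula bounds
the interpolation error by $O(n)(8T)^K\le N^{-3}$. Hence
$|f|\le\theta:=N^{-1/2}L^{-K}$ on that disc.

The two variances differ by $f'(0)+f''(0)$, which is $o(\hs^2)$ by Cauchy's
estimates. So by (F3) both characteristic functions are at most $N^{-5}$ in
modulus for $T\le|t|\le\pi$. For $|t|\le T$ they differ by $O(\theta)$. Fourier
inversion gives $|Q(x)-P^*(x)|=O(T\theta+N^{-5})$. Each cell therefore has error
$O(L\theta)$, and \eqref{good} follows from $m_I\ge e^{-O(K)}$.

\smallskip
In Cases 2 and 3, discard every candidate whose standard deviation exceeds $W$ or
whose mean lies outside the window. By (F4), a candidate satisfying \eqref{good}
survives. By (F2), a discrete Fourier transform of length $O(WL)$ gives the cell
masses of a survivor in time $W\poly(L)$. Apart from tabulating the samples, the
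total time is $N^{1/2+o(1)}$.
\end{proof}

\subsection{Choosing and padding a candidate}

For $I=I_i$ and a signed measure $A$, define
\[
 \omega_I=\frac1k+\frac{\sqrt k}{k+i^2}+\frac1{\sqrt{c_I}},
 \qquad
 \|A\|^2=N\sum_I\omega_I\frac{A(I)^2}{m_I},
\]
where the last term of $\omega_I$ is omitted if $c_I=0$. The three terms will
control relative entropy, total variation and the edge of the sample,
respectively. We choose the candidate closest to $\hat P$ in this seminorm.

We then \emph{pad} it. Suppose it has $n_0$ parameters that are at most $1/2$ and
$n_1$ larger ones. Raise each of the former to at least $N^{-3}/n_0$, and lower
each of the latter to at most $1-N^{-3}/n_1$. This changes the law by at most
$2N^{-3}$ in total variation. From now on $Q$ denotes the result, with mean
$\mu_Q$ and variance $\sigma_Q^2$.

Call a cell \emph{heavy} if $\lambda_I\ge C_5$ and \emph{light} otherwise.

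\begin{lemma}[Correctness of the test]\label{test}
With probability at least $0.92$, all of the following hold.
\begin{itemize}
\item[(a)] $|Q(I)-P(I)|\le P(I)/2$ for every heavy cell.
\item[(b)] $\sum_{I\text{ heavy}}(Q(I)-P(I))^2/P(I)=O(k/N)$.
\item[(c)] $\sum_I|Q(I)-P(I)|=O(k^{1/4}/\sqrt N)$.
\item[(d)] $\sum_{I\text{ light}}Q(I)=O(k/N)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{inverse} and Jensen's inequality, both $c_I^{-1/2}\mathbf 1_{c_I>0}$
and its product with $\lambda_I/(c_I+1)$ have expectation
$O(\min\{\lambda_I,\lambda_I^{-1/2}\})$. Lemma~\ref{cells} then gives
\[
 \E\sum_I\omega_I=O(1),\qquad
 \E\|\hat P-P\|^2\le\E\sum_I\frac{\omega_I\lambda_I}{c_I+1}=O(1),\qquad
 \E\sum_I\frac{m_I}{\omega_I}=O(\sqrt k).
\]
Also $\E\sum_{I\text{ light}}m_I=O(k/N)$. By Markov's inequality, these four
bounds hold without the expectations with probability at least $0.96$. A
candidate satisfying \eqref{good} is then at distance $O(1)$ from $P$. By the
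triangle inequality, $\|Q-P\|\le C_*$ for a constant $C_*$ that does not depend
on $C_5$.

By Chebyshev's inequality, the probability that $|c_I-\lambda_I|>\lambda_I/2$ for
some heavy cell is at most
$\sum_{I\text{ heavy}}4/\lambda_I=O(C_5^{-1/2})\le0.01$. Outside this event, the
third term of $\omega_I$ gives $|Q(I)-P(I)|\le2C_*\lambda_I^{-1/4}P(I)$, which
implies (a). The first term gives $\sum_I(Q(I)-P(I))^2/m_I=O(k/N)$. This implies
(b), and it implies (d) by Cauchy--Schwarz. Finally, the sum in (c) is at most
$C_*(\sum_Im_I/\omega_I)^{1/2}/\sqrt N$.
\end{proof}

Padding gives a lower bound on the tails in which $n$ does not appear.

\begin{lemma}\label{pad}
For all $x,y\in\{0,\dots,n\}$,
\[
 \ln\frac{Q(y)}{Q(x)}\le4\sigma_Q^2
 +3|x-y|\ln\big(N(1+|x-\mu_Q|+2\sigma_Q^2)\big).
\]
\end{lemma}

\begin{proof}
Write the sum as $n_1+U-V$, where $U$ counts successes among the small parameters
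and $V$ counts failures among the large ones. Then $|n_1-\mu_Q|\le2\sigma_Q^2$
and $Q(n_1)\ge\Pr[U=V=0]\ge e^{-4\sigma_Q^2}$. By symmetry assume $y\le x$. If
$x<n_1$, unimodality gives $Q(x)\ge\min\{Q(y),Q(n_1)\}$, which suffices.

Otherwise let $u=x-n_1$, so that $Q(x)\ge\Pr[V=0]\Pr[U=u]$. There is
$u_0\ge y-n_1$ with $\Pr[U=u_0]\ge Q(y)$. If $u_0\ge u$, unimodality gives
$\Pr[U=u]\ge\Pr[U=0]\,Q(y)$. If $u_0<u$, we apply at most $x-y$ times the
inequality
\[
 \frac{\Pr[U=j+1]}{\Pr[U=j]}\ge\frac{n_0-j}{j+1}\cdot\frac{N^{-3}}{n_0}
 \ge\frac{N^{-3}}{(j+1)^2}\qquad(0\le j<n_0).
\]
It is obtained by adding one element to each set of $j$ successes.
\end{proof}

\subsection{From cells to relative entropy}\label{transfer}

Assume the conclusions of Lemma~\ref{test}. We write
$\KL(P\|Q)=\sum_x\phi(x)$, where $\phi=P\ln(P/Q)-P+Q\ge0$.

\subsubsection{Handling the narrow case}

Here the cells are points, $k=\Theta(L)$, and the heavy points form an interval
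$[a,b]$. On it $\phi\le(P-Q)^2/Q$, so it contributes $O(L/N)$ by (a) and (b).

The two ends of the window are light. By (a), (d) and the decay property, $Q$ has
mass $O(L/N)$ outside $[a,b]$. Together with (c), this gives the total variation
bound. By (F4) it follows that $\sigma_Q^2=O(L)$ and $|\mu_Q-\hm|=O(L)$.

It remains to sum $P(x)\ln(1/Q(x))$ outside $[a,b]$. For $s\ge1$ the decay
property gives $P(b+s)=O(e^{-\Omega(s)}/N)$. Since $Q(b)\ge1/N$ by (a),
Lemma~\ref{pad} gives $\ln(1/Q(b+s))=O(s(L+\ln s))$ whenever $b+s\le n$. The sum
over $s$ is $O(L/N)$. The left tail is symmetric, so $\KL(P\|Q)=O(k/N)$.

\subsubsection{Handling the wide case}

Here all cells are heavy. Each has $P$-mass $O(1/C_2)$, and so does the
complement of their union. By (c), the distribution functions of $P$ and $Q$
differ by $O(1/C_2)+o(1)$. So by (F4), Lemma~\ref{local} applies to both.

Put $z=(x-\hm)/\hs$, and let $g$ be the Taylor polynomial of $f_Q-f_P$ of degree
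$D$. The ratio of the radius of the window to the radius of holomorphy is
$\rho=W/(c\hs^2)\le(L/\hs^2)^{1/4}$. On the window the Taylor remainder is
therefore $O(\hs^2\rho^{D+1})=O(L\rho^{D-1})=O(LN^{-3})$. Thus
\begin{equation}\label{logpoly}
 \big|\ln(Q(x)/P(x))-g(z)\big|\le N^{-2}\qquad\text{on the window.}
\end{equation}
Let $h=\ell/\hs$, let $J_i=[ih,(i+1)h]$ be the rescaled cells, and let
$\pi_i=\int_{J_i}e^{f_P}$. The next lemma is proved in Section~\ref{deferred}.

\begin{lemma}[Sampling inequality]\label{sampling}
We have $\pi_i=\Theta(P(I_i))$. Let $g$ be any real polynomial of degree at most
$D$, let $r\in\{1,2\}$, and put $M_r=(\sum_i\pi_i\max_{J_i}|g|^r)^{1/r}$. Then
\[
 M_r\le2\Big(\sum_i\pi_i\min_{J_i}|g|^r\Big)^{1/r},
 \qquad\text{and}\qquad
 |g(z)|^r\le M_r^r\,e^{z^2/8}\ \text{ for real }|z|\ge R .
\]
\end{lemma}

The number $\ln(Q(I_i)/P(I_i))$ lies between the extreme values of $\ln(Q/P)$ on
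$I_i$. By \eqref{logpoly}, the intermediate value theorem and (a),
\[
 \min_{J_i}|g|\le2|Q(I_i)-P(I_i)|/P(I_i)+N^{-2}.
\]
Hence (b) and (c) give $M_2^2=O(k/N)$ and $M_1=O(k^{1/4}/\sqrt N)$. On the cells
$Q(I)\le2P(I)$, and on the rest of the window $P(x)+Q(x)=O(e^{-z^2/4}/\hs)$. So
Lemma~\ref{sampling} yields
\[
 \sum_{x\in\text{window}}(P(x)+Q(x))\,\big|\ln(Q(x)/P(x))\big|^r
 =O(M_r^r+N^{-2}).
\]
The summand bounds $|P(x)-Q(x)|$ when $r=1$, and it bounds $\phi(x)$ when $r=2$.

Both laws have mass at most $N^{-10}$ outside the window, so only $P\ln(P/Q)$
remains to be bounded there. Let $s=|x-\hm|$. For $s\le c\hs^2$,
Lemma~\ref{local} bounds it by $O(z^2e^{-z^2/4}/\hs)$. These terms sum to
$O(N^{-2})$, since $|z|\ge C_1\sqrt L$. For $s>c\hs^2$, (F2) gives
$P(x)\le2e^{-\Omega(s)}$, and Lemma~\ref{pad} with $y=\hm$ gives
$\ln(1/Q(x))=O(s\ln(Ns))$. These terms sum to $O(N^{-2})$, since $\hs^2>C_3L$. We
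conclude that $\KL(P\|Q)=O(k/N)$ and $\dtv(P,Q)=O(k^{1/4}/\sqrt N)$.

\subsection{Finishing the proof of Theorem~\ref{main}}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\sc Algorithm}
\begin{enumerate}
\item From the first sample, compute $\hm$, $\hs$ and the cells.
\item From the other two samples, compute the counts $c_I$ and the masses
$\hat P(I)$.
\item Build the list of Lemma~\ref{list}. If it is empty, use the zero vector.
\item Take the candidate closest to $\hat P$ in $\|\cdot\|$, pad it, and output
its parameters.
\end{enumerate}
\end{minipage}}
\end{center}

Each step takes time $O(N)$. With probability at least $0.91$, both \eqref{rough}
and the conclusions of Lemma~\ref{test} hold. Section~\ref{transfer} then gives
the two error bounds, because $k=\Theta(\kappa(v,N))$. \qed

\subsection{Proofs of Lemmas~\ref{local} and~\ref{sampling}}\label{deferred}

\begin{proof}[Proof of Lemma~\ref{local}]
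We use the saddle-point method~\cite{Dan} with a complex argument. In this proof
$X\sim Q$ has mean $\mu$ and variance $\sigma^2$. The function
$\psi(s)=\ln\E e^{s(X-\mu)}$ is holomorphic for $|s|\le1$, and termwise
differentiation gives $\psi'''=O(\sigma^2)$ there. For a small constant $b$,
define the entire function
\[
 F(y)=\frac1{2\pi i}\int_{-ib}^{ib}e^{\psi(s)-sy}\,ds .
\]
Fourier inversion and (F3) give $|Q(x)-F(x-\mu)|\le e^{-b^2\sigma^2/5}$.

Let $y$ be complex with $|y|\le c'\sigma^2$, where $c'$ is much smaller than
$b^2$. By Rouch\'e's theorem, $\psi'(s_0)=y$ has a unique small solution
$s_0=y/\sigma^2+O(|y|^2/\sigma^4)$, which is holomorphic in $y$. Move the contour
to $s_0+i[-b,b]$. The two connecting segments contribute
$O(e^{-b^2\sigma^2/6})$. At $s_0+it$ the exponent is
\[
 \psi(s_0)-s_0y-\tfrac12\sigma^2t^2\big(1+O(|s_0|+|t|)\big),
 \quad\text{where}\quad
 \psi(s_0)-s_0y=-\frac{y^2}{2\sigma^2}+O\Big(\frac{|y|^3}{\sigma^4}\Big).
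\]
Integrating over $t$ gives
$\sqrt{2\pi}\,\sigma F(y)=e^{\psi(s_0)-s_0y}(1+O(c'+1/\sigma))$.

Therefore $\sigma F(y)$ has a holomorphic logarithm that is real on the real axis
and within $|y|^2/(10\sigma^2)+2$ of $-y^2/(2\sigma^2)$. Moreover
$Q(x)/F(x-\mu)=1+O(e^{-b^2\sigma^2/10})=1+O(N^{-3})$, since $\hs^2>C_3L$. Take
$f_Q(z)=\ln(\hs F(\hm-\mu+\hs z))$ and $c=c'/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sampling}]
We restrict the range and replace the weight by a polynomial. Both devices are
standard for exponential weights~\cite{LL}. The implied constants in this proof
do not depend on $c_2$ or $C_2$.

Write $f=f_P$. On $|z|\le8R$ we have $|f|=O(R^2)$, so $f'=O(R)$ on $|z|\le4R$. As
$c_2/(2R)\le h\le c_2/R$, the weight $e^f$ varies by a constant factor on each
$J_i$. This gives $\pi_i=\Theta(P(I_i))$.

On $[-\sqrt D,\sqrt D]$ we have $|g|^r\le M_r^re^{O(D)}/h$. At a real point $z$
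outside that interval, comparison with the Chebyshev polynomial increases this
bound by a factor of at most $(2|z|/\sqrt D)^{2D}$. If $|z|\ge R$ and $C_2$ is
large in terms of $c_2$, the result is at most $M_r^re^{z^2/8}$. This proves the
last claim, and it implies $\int_{-3R}^{3R}e^f|g|^r=O(M_r^r)$.

A Taylor polynomial $\varphi$ of $e^{f/r}$, of degree $O(R^2)$, satisfies
$|\varphi e^{-f/r}-1|\le1/2$ for $|z|\le4R$. Cauchy's estimate applied to
$\ln\varphi$ gives $\varphi'/\varphi=O(R)$ on $[-2R,2R]$. Every polynomial $u$ of
degree $m$ satisfies
\[
 \|u'\|_{L^r[-2R,2R]}\le O(m/R)\,\|u\|_{L^r[-3R,3R]} ,
\]
by Bernstein's $L^r$ inequality for the trigonometric polynomial
$u(3R\cos\theta)\sin\theta$. Taking $u=\varphi g$ gives
$\int_{-2R}^{2R}e^f|g'|^r\le(O(R)M_r)^r$. By H\"older's inequality,
\[
 \Big(\sum_i\pi_i\Big(\int_{J_i}|g'|\Big)^r\Big)^{1/r}\le O(hR)\,M_r\le M_r/2
\]
when $c_2$ is small. Since $\max_{J_i}|g|\le\min_{J_i}|g|+\int_{J_i}|g'|$, the
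triangle inequality completes the proof.
\end{proof}

\section{Conclusion and open problems}

Theorems~\ref{main} and~\ref{lower} settle the sample and time complexity of
learning Bernoulli sums in relative entropy at constant confidence. We end with
three questions that they leave open.

\medskip\noindent{\bf Proper learning in $\chi^2$ divergence?}
Is the same rate possible for $\sum_x(P(x)-Q(x))^2/Q(x)$? Padding does not
suffice, since it controls the likelihood ratio only on a logarithmic scale.

\medskip\noindent{\bf Finer adaptation to the variance?}
What is the rate in relative entropy when $v$ is much smaller than $\log N$? Is
our total variation bound, which is sharp in the worst case by \cite{DKSa}, also
sharp for each $v\ge\log N$?

\medskip\noindent{\bf Polynomial-time fitting?}
Can the running time in Theorem~\ref{solver} be reduced to $\poly(\Gamma)$?

\begin{thebibliography}{99}\small
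\bibitem{Arn} V.~I. Arnold. Hyperbolic polynomials and Vandermonde mappings.
\emph{Funct. Anal. Appl.} 20, 1986.
\bibitem{CGS} L.~Chen, L.~Goldstein, Q.-M. Shao. \emph{Normal Approximation by
Stein's Method}. Springer, 2011.
\bibitem{Cla} K.~Clarkson. Las Vegas algorithms for linear and integer
programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{Dan} H.~Daniels. Saddlepoint approximations in statistics.
\emph{Ann. Math. Statist.} 25, 1954.
\bibitem{DDS11} C.~Daskalakis, I.~Diakonikolas, R.~Servedio. Learning transformed
product distributions. arXiv:1103.0598, 2011.
\bibitem{DDS15} C.~Daskalakis, I.~Diakonikolas, R.~Servedio. Learning Poisson
binomial distributions. STOC 2012; arXiv:1107.2702.
\bibitem{DKSa} I.~Diakonikolas, D.~Kane, A.~Stewart. Optimal learning via the
Fourier transform for sums of independent integer random variables. COLT 2016;
arXiv:1505.00662.
\bibitem{DKSb} I.~Diakonikolas, D.~Kane, A.~Stewart. Properly learning Poisson
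binomial distributions in almost polynomial time. COLT 2016; arXiv:1511.04066.
\bibitem{GN} D.~Gale, H.~Nikaid\^o. The Jacobian matrix and global univalence of
mappings. \emph{Math. Ann.} 159, 1965.
\bibitem{GW} B.~G\"artner, E.~Welzl. A simple sampling lemma: analysis and
applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
\bibitem{Kal} G.~Kalai. A subexponential randomized simplex algorithm. STOC 1992.
\bibitem{KM} S.~Karlin, J.~McGregor. Coincidence probabilities.
\emph{Pacific J. Math.} 9, 1959.
\bibitem{KMR} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire,
L.~Sellie. On the learnability of discrete distributions. STOC 1994.
\bibitem{Kos} V.~Kostov. On the geometric properties of Vandermonde's mapping and
on the problem of moments. \emph{Proc. Roy. Soc. Edinburgh A} 112, 1989.
\bibitem{LL} E.~Levin, D.~Lubinsky. \emph{Orthogonal Polynomials for Exponential
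Weights}. Springer, 2001.
\bibitem{LS} A.~Lien, R.~Schabert. Shellable slices of hyperbolic polynomials and
the degree principle. arXiv:2402.05702, 2024.
\bibitem{Lin} B.~Lindstr\"om. On the vector representations of induced matroids.
\emph{Bull. London Math. Soc.} 5, 1973.
\bibitem{MSW} J.~Matou\v sek, M.~Sharir, E.~Welzl. A subexponential bound for
linear programming. \emph{Algorithmica} 16, 1996.
\bibitem{Roos} B.~Roos. Binomial approximation to the Poisson binomial
distribution: the Krawtchouk expansion. \emph{Theory Probab. Appl.} 45, 2001.
\bibitem{Yu} Y.~Yu. On the unique crossing conjecture of Diaconis and Perlman on
convolutions of gamma random variables. arXiv:1607.02689, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{solver}: a simplex method for positive systems}
\label{ap:solver}

\subsection{Sign changes}

We use the following theorem of Gale and Nikaid\^o~\cite{GN}. Let $\Psi$ be a
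smooth map from a closed box in $\mathbb R^m$ to $\mathbb R^m$ whose Jacobian has
positive principal minors everywhere. If $a\le b$ and $\Psi(b)\le\Psi(a)$
coordinatewise, then $a=b$.

It implies that sign changes of $\Phi(y)-\Phi(x)$ force sign changes of $y-x$.
See \cite{Yu} for related crossing results about sums of gamma variables.

\begin{lemma}\label{signs}
Let $x,y\in\Omega$, let $\lambda_0<\dots<\lambda_j$, and let $s_0,\dots,s_j$ be
alternating signs with $s_b(\Phi_{\lambda_b}(y)-\Phi_{\lambda_b}(x))>0$ for all
$b$. Then there are indices $i_0<\dots<i_j$ with $s_b(y_{i_b}-x_{i_b})>0$ for all
$b$.
\end{lemma}

\begin{proof}
Split the indices with $x_i\ne y_i$ into maximal runs $I_1,\dots,I_m$ on which
$y_i-x_i$ has constant sign $e_1,\dots,e_m$. If the conclusion fails, then either
$m\le j$, or $m=j+1$ and $e_1=-s_0$. In both cases there are consecutive members
$\eta_1<\dots<\eta_m$ of the list of $\lambda_b$ with
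$e_a(\Phi_{\eta_a}(y)-\Phi_{\eta_a}(x))<0$ for all $a$.

For $t\in[0,1]^m$, put $p_i(t)=x_i+t_a(y_i-x_i)$ if $i\in I_a$, and $p_i(t)=x_i$
if $x_i=y_i$. Let $\Psi_a(t)=e_a\Phi_{\eta_a}(p(t))$. Take $t$ in the open cube,
$i\in I_a$ and $i'\in I_{a+1}$. If $e_a=1$, then
$p_i(t)<y_i\le y_{i'}<p_{i'}(t)$. If $e_a=-1$, the same holds with $x$ in place
of $y$. Moreover
\[
 \partial_b\Psi_a=e_ae_b\sum_{i\in I_b}|y_i-x_i|\,\partial_i\Phi_{\eta_a}.
\]
By multilinearity and \eqref{minor}, all principal minors are positive in the
open cube. But $\Psi(1-\tau,\dots,1-\tau)<\Psi(\tau,\dots,\tau)$ for small
$\tau>0$, which contradicts the Gale--Nikaid\^o theorem.
\end{proof}

\subsection{Vertices and edges}

Put $p_0=\alpha$ and $p_{n+1}=1-\alpha$. The \emph{gaps} of $p$ are the $n+1$
differences $p_{i+1}-p_i$. Its \emph{blocks} are the maximal runs of equal
coordinates. The first and last blocks are \emph{walls}, and the others are
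\emph{free}. The \emph{slack} of an inequality is the signed amount by which it
holds.

Relax each of the $2K$ inequalities by an independent uniformly random multiple
of $\zeta$ in $[\xi,2\xi]$. Here $\xi/\zeta$ is an integer and
$\zeta=(\xi/n)^{\Theta(K)}$ is sufficiently small. With probability at least
$0.995$:
\begin{itemize}
\item[($*$)] For every $j$, no point of $\Omega$ with at most $j$ free blocks has
$j+1$ slacks in $[-\zeta,\zeta]$.
\end{itemize}
To see this, round the block values to a grid of spacing $\zeta/n$. This changes
each slack by at most $\zeta$, and leaves at most $(n+1)^{j+1}(2n/\zeta)^j$
points. For each point and each of at most $4^K$ sets of $j+1$ inequalities, the
chance that all these slacks lie in $[-2\zeta,2\zeta]$ is at most
$(5\zeta/\xi)^{j+1}$. One factor $\zeta$ survives in the union bound. From now on
we assume ($*$) and that the original inequalities are feasible.

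We impose the guards first and add the other inequalities one at a time. In each
such \emph{stage}, the \emph{objective} is to maximize the slack of the next
inequality subject to those already imposed. Suppose $d-1$ are imposed. The
\emph{labels} are the gaps and the imposed slacks. The \emph{support} of a
feasible point is the set of its positive labels.

A point with $j$ free blocks has $j+1$ positive gaps and, by ($*$), at most $j$
tight inequalities. So its support has size at least $d$. We call it a
\emph{vertex} if the size is exactly $d$, that is, if exactly $j$ inequalities
are tight. These concern distinct functions, so $j\le K$. By \eqref{minor}, their
Jacobian with respect to the free block values is nonsingular. The point $p^0$ is
a vertex of the first stage.

Let $B$ be the support of a vertex and let $h\notin B$ be a label. Consider a
point with support $B+h$. It has free blocks with values $r_0<\dots<r_m$ and
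sizes $n_0,\dots,n_m$, and a set $\Lambda$ of $m$ tight functions. By Cramer's
rule and \eqref{minor}, these functions are constant along the flow
\begin{equation}\label{flow}
 \dot r_i=u_i(r):=\frac{(-1)^iS_i(r)}{n_i\prod_{l\ne i}|r_l-r_i|},
\end{equation}
where $S_i=S_{\Lambda,I}$ and $I$ has one index from each free block other than
the $i$th. Block $i$ moves with sign $(-1)^i$. By Laplace expansion, a function
$\Phi_\lambda$ with $\lambda\notin\Lambda$ moves with sign $(-1)^a$, where $a$ is
the number of members of $\Lambda$ below $\lambda$.

So the direction in which each label moves depends only on the set $B+h$. We call
$h$ \emph{improving at $B$} if it moves in the same direction as the objective.

\begin{lemma}[Local optima are global]\label{global}
Let $x$ be a vertex with support $B\subseteq G$. If no label of $G$ is improving
at $B$, then $x$ maximizes the objective among feasible points with support in
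$G$. Moreover, the improving labels at $B$ form $O(d)$ intervals, which can be
read off from $B$.
\end{lemma}

\begin{proof}
If the opposite bound on the objective's function is tight, then $x$ is optimal
and no label is improving. Otherwise, list the $j$ tight functions together with
the objective's function as $\lambda_0<\dots<\lambda_j$. Choose alternating signs
$s_0,\dots,s_{j+1}$ so that the objective is $s_a\Phi_{\lambda_a}$ plus a
constant, for the appropriate $a$. Number the blocks of $x$, including the walls,
$0,\dots,j+1$. The sign rules for \eqref{flow} give the following.
\begin{itemize}
\item A gap inside block $b$ is improving exactly when $s_b=1$.
\item A tight inequality on $\Phi_{\lambda_b}$ is improving exactly when its
slack is $-s_b\Phi_{\lambda_b}$ plus a constant.
\end{itemize}
This proves the last assertion.

Suppose $y$ is a better feasible point with support in $G$. Each inequality that
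is tight at $x$ is either tight at $y$ or not improving. Hence
$s_b(\Phi_{\lambda_b}(y)-\Phi_{\lambda_b}(x))\ge0$ for all $b$, strictly for
$b=a$. Since the Jacobian is nonsingular, a small move of the free blocks of $x$
makes all these inequalities strict. Lemma~\ref{signs} now supplies indices
$i_0<\dots<i_j$.

We claim that $i_b$ lies beyond block $b$. If $i_0$ were in block $0$, then
$s_0=1$ and $y$ would have a positive gap inside that block. Such a gap is an
improving label in $G$, which is impossible. If the claim first failed at $b>0$,
then $i_{b-1}$ and $i_b$ would both lie in block $b$. Since $y$ is sorted, this
forces $s_b=1$ and a positive gap of $y$ inside block $b$, which is again
impossible. So $i_j$ lies in the right wall. Then $s_j=-1$, $s_{j+1}=1$, and $y$
has a positive gap inside that wall. This is a contradiction.
\end{proof}

In particular, the objective value of a vertex depends only on its support.

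\subsection{Carrying out a pivot}

Let $|B|=d$. A \emph{$\theta$-vertex with support $B$} is a point of $\Omega$
whose positive gaps are the gaps in $B$, whose imposed slacks are all at least
$-\theta$, and whose imposed slacks outside $B$ are at most $\theta$.

If $\theta\le\zeta/2$, then $B$ is also the support of a true vertex. Indeed, use
the nonsingular Jacobian to move the free blocks so that the $j$ small slacks go
linearly to zero. By ($*$), the path stays in a compact set on which no gap
closes. Also by ($*$), no other slack, including the objective, enters
$[-\zeta,\zeta]$ along the path. Furthermore, each positive gap of the
$\theta$-vertex exceeds $\zeta/(2n)$, since otherwise closing it would contradict
($*$).

\begin{lemma}\label{pivot}
Suppose $\beta>0$ and $\theta+10n\beta\le\zeta/2$. Given a $\theta$-vertex with
support $B$ and an improving label $h$, we can compute in time
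$\poly(\Gamma,\log(1/\beta))$ a $(\theta+10n\beta)$-vertex with support
$B'\subset B+h$. The objective value of $B'$ is strictly larger than that of $B$.
\end{lemma}

\begin{proof}
If $h$ is a gap, open it to width $\beta$ by moving one part of its block. Follow
\eqref{flow} in the direction that increases $h$. Call the labels that decrease
\emph{falling}; at least one gap is falling. Initially all falling labels are at
least $9\beta$. Continue until the smallest of them, $h'$, lies in
$[\beta,3\beta]$, and close it if it is a gap. Opening and closing change each
slack by at most $4n\beta$ in total, and we allow another $n\beta$ for rounding.
This gives the required point, with $B'=B+h-h'$.

\smallskip\noindent\emph{Number of steps.}
At the current point $r$, let $\rho_i$ be the smaller of the two gaps adjacent to
block $i$. Use the norm $\|z\|=100\Gamma\max_i|z_i|/\rho_i$, and scale time so
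that $1/20\le\|u(r)\|\le1/10$. The field extends holomorphically to the complex
unit ball about $r$, and tameness gives $|u_i(z)/u_i(r)-1|\le1/2$ there. So the
solution is holomorphic for $|t|\le1$ and stays within distance $0.15$ of $r$.

We advance to $t=1/2$. Some block $i$ moves by $\Omega(\rho_i/\Gamma)$. Adjacent
blocks move in opposite directions, so the logarithm of some gap changes by
$\Omega(1/\Gamma)$. Each of the $O(K)$ open gaps is monotone and stays in
$[\beta/2,1]$. Hence there are $O(K\Gamma\log(1/\beta))$ steps. We locate the
stopping time within the last step by bisection.

\smallskip\noindent\emph{Cost of a step.}
Write the solution as $r+\sum_{l\ge1}a_lt^l$. Then $\|a_l\|\le0.15$, so $M$ terms
give error $2^{-M}$ for $|t|\le1/2$. The vector $(l+1)a_{l+1}$ is the $l$th
Taylor coefficient of $u(r+a_1t+\dots+a_lt^l)$, and this function is bounded on
$|t|\le1/2$. We compute the coefficient by a discrete Fourier transform on
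$|t|=1/4$. Since $u$ is $O(1)$-Lipschitz on the ball of radius $1/2$, this
amplifies earlier errors by $O(4^l)$. Thus $O(M^2)$ nodes and bits suffice.
Taking $M=\poly(\Gamma,\log(1/\beta))$ keeps the total rounding error within the
allowance, with negligible effect on the logarithms of the gaps.

\smallskip\noindent\emph{Strict improvement.}
The label $h'$ is not improving at $B'$. By Lemma~\ref{global}, $B'$ maximizes
the objective over feasible points with support in $B+h$. The same proof, applied
to the negated objective, shows that $B$ minimizes it there. By the implicit
function theorem at the true vertex with support $B$, some feasible point has
support exactly $B+h$. The flow through that point changes the objective, so the
maximum exceeds the minimum.
\end{proof}

\subsection{Bounding the number of pivots}

We include the arguments of \cite{Kal,MSW,Cla,GW} to confirm that they need only
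Lemmas~\ref{global} and~\ref{pivot}. Let $\mathrm{opt}(G)$ be the largest value
of a vertex with support in $G$, or $-\infty$ if there is none.

\medskip\noindent{\bf Few labels.}
Define $\textsc{Solve}(G,B)$ as follows. If $G=B$, return $B$. Otherwise choose
$h\in G\setminus B$ uniformly and let $B'=\textsc{Solve}(G-h,B)$. If $h$ is not
improving at $B'$, return $B'$. If it is, pivot to $B''$ and return
$\textsc{Solve}(G,B'')$. The result has no improving label in $G$, so it attains
$\mathrm{opt}(G)$.

Call $g\in G$ \emph{forced} if $\mathrm{opt}(G-g)$ is less than the value of $B$.
Forced labels belong to $B$ and to every optimal support. Let $U(q,m)$ be one
plus the worst expected number of pivots when $|G\setminus B|=m$ and at least
$d-q$ labels are forced.

A second call requires $\mathrm{opt}(G-h)<\mathrm{opt}(G)$. Such an $h$ lies in
every optimal support, so $G\setminus B$ contains at most $q$ of them. Order them
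by increasing $\mathrm{opt}(G-h)$. After a pivot on the $i$th, the first $i$
become forced. Thus $U(q,0)=1$ and
\[
 U(q,m)\le U(q,m-1)+\frac1m\sum_{i=1}^{\min(q,m)}U(q-i,m).
\]
For $y=m/\sqrt d$ we have
$\frac1m\sum_{i=1}^me^{-i/\sqrt d}\le(1-e^{-y})/y\le2/(2+y)$. Induction then
gives
\[
 U(q,m)\le e^{q/\sqrt d}\prod_{l=1}^m\big(1+2\sqrt d/l\big).
\]
This is $e^{O(\sqrt d\log(2d))}$ for $q\le d$ and $m\le2d^2$. The number of
recursive calls is at most $m+1$ times one plus the number of pivots.

\medskip\noindent{\bf All labels.}
Give each label weight $1$. In each round, draw $2d^2$ labels independently in
proportion to their weights, and run \textsc{Solve} on their union with the
current support. Stop if no label at all is improving at the result. Otherwise
double the weights of the improving labels. After $t$ rounds the weights are
constant on $O(dt)$ intervals, so they can be stored and sampled in time
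$\poly(d,t,\log n)$.

If one extra draw were improving at the result, it would raise the optimum. Among
$2d^2+1$ exchangeable draws, at most $d$ have the property that deleting them
lowers the optimum. So the improving labels carry an expected fraction at most
$1/(2d)$ of the weight. The expected total weight after $t$ rounds is therefore
at most $(n+d)e^{t/(2d)}$.

Now fix an optimal support $B^*$. In every round that does not stop, the result
$B$ is not optimal. By Lemma~\ref{global} with $G=B\cup B^*$, some label of $B^*$
is doubled. After $t$ such rounds the total weight is at least $2^{t/d}$. By
Markov's inequality, the probability of $t$ such rounds is at most
$(n+d)(\sqrt e/2)^{t/d}$.

\medskip\noindent{\bf Completing the proof.}
Since the original inequalities are feasible, each stage ends with objective
value at least $\xi$. Its final point is therefore a $\theta$-vertex of the next
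stage. There are at most $2K$ stages and $d\le2K$. So the expected number of
pivots and other operations is $e^{O(\sqrt K\log K)}\poly(\Gamma)$. Stop the
algorithm after $T$ of them, where $T$ is $200$ times this bound, and take
$\beta=\zeta/(20nT)$. Then $\theta\le\zeta/2$ throughout, so the guards are never
violated by more than $3\xi$ and tameness applies at every step.

With probability at least $0.99$, ($*$) holds and all stages finish. The final
point has at most $K+2$ distinct coordinates and violates no original inequality
by more than $3\xi$. A clock enforces the time bound in all other cases. \qed

\section{Proof of Theorem~\ref{lower}: the rate $\kappa/N$ is optimal}
\label{ap:lower}

As in the total variation lower bound of \cite{DKSa}, we perturb a generating
function with well-separated roots. To reach any prescribed variance we multiply
it by a binomial, and we measure the perturbation through its Krawtchouk
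expansion (compare \cite{Roos}).

Let $L=\ln N$, $r=\lceil8v+L\rceil\le n$, $u=\ln(2+v/L)$ and
$m=\lfloor cL/u\rfloor$, for a small constant $c$. We use $r$ parameters and set
the rest to zero. Since $r\le9Le^u$, a small enough $c$ ensures that $m\le r/2$
and, when $m\ge1$, that
\begin{equation}\label{room}
 m\,(2\cdot10^4\,er/m)^m\le N .
\end{equation}

\medskip\noindent{\bf Case 1: $m<2$.}
Here $\kappa=O(1)$. By continuity there is $q\in(1/2,3/4]$ with
$H^2(\Bin(r,1/2),\Bin(r,q))=1/(10N)$. Both laws have variance at least $v$, and
their $N$-fold products are within total variation distance $1/3$. So for one of
them the estimator has $H^2\ge1/(40N)$ with probability at least $1/3$.

\medskip\noindent{\bf Case 2: $m\ge2$.}
Let
\[
 A(y)=\prod_{l=1}^m\frac{y+1+l/m}{2+l/m}.
\]
Its coefficients lie in $[3^{-m},1]$. At the points $y_i=-1-(i+\frac12)/m$,
$0\le i\le m$, its values alternate in sign, and
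$|A(y_i)|\ge(6m)^{-m}\,i!\,(m-i)!\ge33^{-m}$.

Consider the $m$-dimensional space of real polynomials $E$ of degree at most $m$
with $E(1)=0$. Let $P_E$ be the coefficient sequence of
$(\frac{1+y}2)^{r-m}(A+E)$. Suppose the coefficients of $E$ satisfy
$\|E\|_1\le100^{-m}$. Since $|y_i|\le5/2$, the polynomial $A+E$ still alternates
at the $y_i$, so it has $m$ negative roots. Then $P_E$ is a Bernoulli sum of
variance at least $(r-m)/4\ge v$, and $P_0/2\le P_E\le3P_0/2$ pointwise.

Define a Euclidean norm on this space by
$|E|^2=\sum_x(P_E(x)-P_0(x))^2/P_0(x)$. Write
$E=\sum_{j=1}^ma_j(\frac{1+y}2)^{m-j}(\frac{1-y}2)^j$ and $B=\Bin(r,1/2)$. The
orthogonality of the Krawtchouk polynomials and the bound $P_0\le2^mB$ give
\[
 \sum_j\frac{a_j^2}{\binom rj}=\sum_x\frac{(P_E(x)-P_0(x))^2}{B(x)}\le2^m|E|^2 .
\]
By Cauchy--Schwarz, $\|E\|_1\le\sum_j|a_j|\le(2er/m)^{m/2}|E|$. So by
\eqref{room}, every $E$ with $|E|\le\rho:=\frac1{10}\sqrt{m/N}$ satisfies
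$\|E\|_1\le100^{-m}$.

By a volume comparison, this ball contains $2^m$ points at pairwise distance at
least $\rho/2$. Any two of them satisfy
\[
 \KL(P_E\|P_{E'})\le2|E-E'|^2\le\frac{0.08\,m}N,
 \qquad
 H^2(P_E,P_{E'})\ge\frac{|E-E'|^2}6\ge\frac{m}{2400N}.
\]
By Fano's inequality, any rule for identifying a uniformly chosen one of these
laws from $N$ samples errs with probability at least
$1-(0.08m+\ln2)/(m\ln2)\ge1/3$. Apply this to the rule that returns the member
closest to the estimate $Q$ in Hellinger distance. For some member $P$, with
probability at least $1/3$,
\[
 H^2(P,Q)\ge\frac{m}{9600N}=\Omega\big(\kappa(v,N)/N\big).
\]
This proves Theorem~\ref{lower}. \qed

\end{document}
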